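\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assump}{Assumption}
\renewcommand{\theassump}{\Alph{assump}}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\TAWT}{\texttt{TAWT}}
\newcommand{\dist}{\mathtt{dist}}
\newcommand{\w}{{\boldsymbol{\omega}}}
\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
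\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\hat}{\widehat}

\title{A Weight-Free Analysis of Weighted Cross-Task Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short and elementary proof of the generalization bound of
\citet{chen2022} for Target-Aware Weighted Training (\TAWT). The original analysis
studies an empirical process indexed by both the model and the learned task weights.
We remove the weights at the outset with the Cauchy--Schwarz inequality. What remains
is a single exponential moment, which we bound from first principles and which serves
for the source and target tasks alike. The proof needs no net of the weights, no
bounded-differences inequality, and no entropy integral. As a byproduct, the theorem
becomes stronger: a $\log T$ term disappears, where $T$ is the number of source tasks,
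and neither the weights nor the sample sizes have to be balanced.
\end{abstract}

\section{Introduction}

A learner with few labels for its target task can often borrow a representation trained
on other tasks. Much of the theory behind this practice treats the source tasks as
equally important \citep{baxter2000,maurer2016,tripuraneni2020}. \citet{chen2022}
proposed \TAWT, which lets the data decide how much weight each source task receives,
and their main theorem bounds the excess target risk of its sample-split version. Since
the weights are random, their proof adds them to the index set of an empirical process.
It verifies a bounded-differences condition, applies McDiarmid's inequality, symmetrizes,
applies Dudley's entropy integral, and covers the models and the weights jointly. Several
of these steps repeat the calculations of a separate theorem for fixed weights, and the
argument is run once more for the target task.

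In this paper, we show that the weights need not enter the probabilistic argument.
Collect the $T$ generalization gaps of a model into a vector. For every choice of
weights, the excess risk of weighted training is controlled by the largest Euclidean norm
of this vector. We bound one exponential moment of that norm, using Jensen's inequality
and a Gaussian integral. Two applications of Markov's inequality then give the theorem.
The complete proof consists of inequality \eqref{eq:key} and Appx.~\ref{sec:proofs}, and
it invokes no theorem from empirical process theory or concentration of measure.

As a byproduct, learned weights turn out to obey the same bound as fixed weights. The
original theorem asks that the source sample sizes be comparable and that any two weights
be within a factor $\beta$ of each other. Our bound needs neither condition. When both
hold, it replaces $\beta$ by $\sqrt\beta$ and removes the $\log T$ term that came from
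covering the weights.

Finally, we describe what is borrowed from earlier work. The only previous proof of the
theorem that we know is that of \citet{chen2022}. We keep its three-term decomposition of
the target risk and its net for composite models, a construction of the kind used by
\citet{baxter2000}. The other devices are also known. Symmetrization is classical
\citep{vdvw1996}. Lemma~\ref{lem:signs} is a form of chaining \citep{dudley1967}, and the
idea of summing the scales by convexity inside an exponential moment appears in
\citet{golubev2009} and \citet{spokoiny2012}. Passing from linear forms to a squared norm
by Gaussian averaging is the method of mixtures \citep{delapena2004}, which we use as in
\citet{hsu2012}. Other analyses of adaptive source weights discretize the simplex
\citep{mohri2019,mansour2021} or let the weights depend only on unlabeled data
\citep{pentina2017}. Closer in spirit, \citet{zakerinia2025} scale each task's deviation
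by its own sample size and apply Cauchy--Schwarz in a PAC-Bayesian study of unbalanced
tasks. Our contribution is to combine these devices so that learned weights, fixed
weights, and the target task are all handled by one estimate.

\section{\TAWT: Removing the Weights}

\subsection{Preliminaries}

Task $0$ is the target and tasks $1,\dots,T$ are the sources. Task $t$ has a distribution
$\cD_t$ on $\cX\times\cY\subseteq\R^d\times\R$ and supplies $n_t$ observations
$z_{ti}=(x_{ti},y_{ti})\sim\cD_t$. All observations are independent. A predictor is a
composition of a \emph{representation} $\phi:\cX\to\cZ\subseteq\R^r$ from a class $\Phi$
and a \emph{task-specific function} $f:\cZ\to\cY$ from a class $\cF$. For a loss
$\ell:\cY\times\cY\to[0,1]$, put
\[
  \cL_t(\phi,f)=\E_{(X,Y)\sim\cD_t}\,\ell(f\circ\phi(X),Y),\qquad
  \hat\cL_t(\phi,f)=\frac1{n_t}\sum_{i=1}^{n_t}\ell(f\circ\phi(x_{ti}),y_{ti}),
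\]
and $\cL_t^\star(\phi)=\min_{f\in\cF}\cL_t(\phi,f)$. Let $(\phi_0^\star,f_0^\star)$
minimize $\cL_0$. As in \citet{chen2022}, minima are taken to be attained, and suprema and
minimizers to be measurable.

For weights $\w$ in the probability simplex $\Delta^{T-1}$, let $\bar\Phi^\w$ be the set
of minimizers of $\sum_{t=1}^T\omega_t\cL_t^\star$. The weighted source excess risk of a
representation is
\[
  \cE_\w(\phi)=\sum_{t=1}^T\omega_t\big[\cL_t^\star(\phi)-\cL_t^\star(\bar\phi^\w)\big],
\]
which has the same value for every $\bar\phi^\w\in\bar\Phi^\w$.

Split the target sample into two fixed parts $B_1$ and $B_2$, with empirical risks
$\hat\cL_0^{(1)}$ and $\hat\cL_0^{(2)}$. The sample-split version of \TAWT{} first
chooses $(\hat\phi,\hat\w)$ to minimize $\min_{f\in\cF}\hat\cL_0^{(1)}(\phi,f)$ among the
pairs $(\phi,\w)$ that satisfy
\begin{equation}\label{eq:source}
  \phi\in\argmin_{\psi\in\Phi}\ \min_{f_1,\dots,f_T\in\cF}\
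  \sum_{t=1}^T\omega_t\hat\cL_t(\psi,f_t).
\end{equation}
It then chooses $\hat f_0\in\argmin_{f\in\cF}\hat\cL_0^{(2)}(\hat\phi,f)$.

\subsection{Derivation of the Basic Inequality}

Call $h=(\phi,f_1,\dots,f_T)\in\cH:=\Phi\times\cF^T$ a \emph{model}, and abbreviate
$\cL_t(h)=\cL_t(\phi,f_t)$ and $\hat\cL_t(h)=\hat\cL_t(\phi,f_t)$. With $\|\cdot\|$ the
Euclidean norm, define the gap vector $G(h)\in\R^T$, its largest norm, and the effective
sample size by
\[
  G_t(h)=\sqrt{n_t}\,\big[\cL_t(h)-\hat\cL_t(h)\big],\qquad
  \Gamma=\sup_{h\in\cH}\|G(h)\|,\qquad
  N_\w=\Big(\sum_{t=1}^T\frac{\omega_t^2}{n_t}\Big)^{-1}.
\]
Take any pair $(\phi,\w)$ satisfying \eqref{eq:source}. Extend $\phi$ to a minimizer
$\hat h$ of $\sum_t\omega_t\hat\cL_t$, and let $\bar h$ minimize $\sum_t\omega_t\cL_t$.
Then
\begin{equation}\label{eq:key}
  \cE_\w(\phi)
  \le\sum_{t=1}^T\omega_t\big[\cL_t(\hat h)-\cL_t(\bar h)\big]
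  \le\sum_{t=1}^T\frac{\omega_t}{\sqrt{n_t}}\big[G_t(\hat h)-G_t(\bar h)\big]
  \le\frac{2\Gamma}{\sqrt{N_\w}}.
\end{equation}
The three steps use the definition of $\cL_t^\star$, the empirical optimality of
$\hat h$, and Cauchy--Schwarz. Inequality \eqref{eq:key} holds for every realization of
the data, and $\Gamma$ does not involve $\w$. It therefore makes no difference how the
weights were chosen.

\section{Theoretical Guarantees}

\subsection{A Weight-Free Moment Bound}

We work under the two assumptions of \citet{chen2022}.

\begin{assump}[Lipschitzness]\label{as:lip}
For each $y$, the map $\ell(\cdot,y)$ is $L_\ell$-Lipschitz. Each member of $\cF$ is
$L_\cF$-Lipschitz on $(\cZ,\|\cdot\|)$.
\end{assump}

\begin{assump}[Uniform entropy]\label{as:ent}
There are $C_\Phi,C_\cF>0$ and $\nu_\Phi,\nu_\cF\ge0$ with the following property. For
every $\ep>0$ and every probability measure $Q$ on $\cX$, the class $\Phi$ is covered by
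at most $\max\{1,(C_\Phi/\ep)^{\nu_\Phi}\}$ balls of radius $\ep$ in $L^2(Q)$. The same
holds for $\cF$ and measures on $\cZ$, with constants $C_\cF,\nu_\cF$.\footnote{The
maximum with $1$ is implicit in the original. We allow the exponent $0$ so that a class
with a single element qualifies.}
\end{assump}

Throughout, we write
\[
  \nu=\nu_\Phi+T\nu_\cF,\qquad
  K=\max\big\{1,\ 2L_\ell(1+L_\cF)\max(C_\Phi,C_\cF)\big\},\qquad
  \kappa=3\log(2K).
\]
All the probability that we need is contained in the next statement.

\begin{proposition}[Moment bound for the gap vector]\label{prop:moment}
Under Assumptions \ref{as:lip} and \ref{as:ent}, for arbitrary sample sizes,
\[
  \E\exp(\Gamma^2/144)\le\exp(\kappa\nu+T).
\]
\end{proposition}

\subsection{Performance Guarantees for \TAWT}

Two notions from \citet{chen2022} connect the sources with the target.

\begin{definition}[Task distance and transferability]\label{def:transfer}
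The task distance from the $\w$-weighted sources to the target is
\[
  \dist\Big(\sum_{t=1}^T\omega_t\cD_t,\cD_0\Big)
  =\sup_{\bar\phi^\w\in\bar\Phi^\w}\cL_0^\star(\bar\phi^\w)-\cL_0^\star(\phi_0^\star).
\]
Given $\rho,C_\rho>0$, we call $\phi$ \emph{$(\rho,C_\rho)$-transferable under $\w$} if
some $\bar\phi^\w\in\bar\Phi^\w$ satisfies\footnote{The original definition asks this of
every $\bar\phi^\w$, which is a stronger hypothesis. By a slip, the original main theorem
names $\bar\phi^\w$ as the transferable representation. Its proof and its fixed-weight
counterpart both use $\phi$, as we do.}
\[
  \cL_0^\star(\phi)-\cL_0^\star(\bar\phi^\w)\le C_\rho\,\cE_\w(\phi)^{1/\rho}.
\]
\end{definition}

\begin{theorem}[Performance of \TAWT{} with arbitrary learned weights]\label{thm:main}
Suppose Assumptions \ref{as:lip} and \ref{as:ent} hold. Fix $\delta\in(0,1)$ and any set
$\cW\subseteq\Delta^{T-1}$, and put
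\[
  \ep_0=24\sqrt{\frac{\kappa\nu_\cF+1+\log(2/\delta)}{|B_2|}},\qquad
  \ep(\w)=24\sqrt{\frac{\kappa\nu+T+\log(2/\delta)}{N_\w}}.
\]
Suppose that, for each $\w\in\cW$, every $\phi$ with $\cE_\w(\phi)\le\ep(\w)$ is
$(\rho,C_\rho)$-transferable under $\w$. Then, with probability at least $1-\delta$,
whenever $\hat\w\in\cW$,
\begin{equation}\label{eq:main}
  \cL_0(\hat\phi,\hat f_0)-\cL_0(\phi_0^\star,f_0^\star)
  \le\ep_0+C_\rho\,\ep(\hat\w)^{1/\rho}
  +\dist\Big(\sum_{t=1}^T\hat\omega_t\cD_t,\cD_0\Big).
\end{equation}
\end{theorem}

Specializing to balanced weights and sample sizes gives the original result.

\begin{corollary}[The main theorem of \citealp{chen2022}]\label{cor:orig}
Suppose Assumptions \ref{as:lip} and \ref{as:ent} hold with $\nu_\Phi,\nu_\cF>0$, that
$n_t=\Theta(n)$ for $1\le t\le T$, and that $|B_2|=\Theta(n_0)$. Suppose also that, for
some $\beta\ge1$,
\[
  \hat\w\in\cW_\beta:=\{\w\in\Delta^{T-1}:\
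  \beta^{-1}\le\omega_t/\omega_{t'}\le\beta\ \text{ for all }t\ne t'\}.
\]
Fix $\delta\in(0,1)$ and put
\[
  R=\Big(\frac{\nu_\Phi+\log(1/\delta)}{nT}+\frac{\nu_\cF+\log T}{n}\Big)^{1/2}.
\]
There are constants $C=C(L_\ell,L_\cF,C_\Phi,C_\cF)$ and
$C'=C'(L_\ell,L_\cF,C_\Phi,C_\cF,C_\rho,\rho)$ with the following property. If, for each
$\w\in\cW_\beta$, every $\phi$ with $\cE_\w(\phi)\le C\beta R$ is
$(\rho,C_\rho)$-transferable under $\w$, then with probability at least $1-\delta$,
\[
  \cL_0(\hat\phi,\hat f_0)-\cL_0(\phi_0^\star,f_0^\star)
  \le C'\bigg[\Big(\frac{\nu_\cF+\log(1/\delta)}{n_0}\Big)^{1/2}+(\beta R)^{1/\rho}\bigg]
  +\dist\Big(\sum_{t=1}^T\hat\omega_t\cD_t,\cD_0\Big).
\]
\end{corollary}

As in the original, the constants hidden in $\Theta(\cdot)$ count as absolute. The radius
$C\beta R$ is the one that the original proof uses. In the printed hypothesis, the plus
sign in $\nu_\Phi+\log(1/\delta)$ is missing; Appx.~\ref{sec:misprint} deals with that
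literal reading too.

The three terms in \eqref{eq:main} pay for fitting $\hat f_0$, for fitting $\hat\phi$,
and for the mismatch between sources and target. The gain over the original is in the
second term. For $\nu_\cF\ge1$ it has order
$[(\nu_\Phi+T\nu_\cF+\log(1/\delta))/N_{\hat\w}]^{1/(2\rho)}$, the rate that
\citet[Appx.~A.1]{chen2022} obtain for weights fixed in advance. The price of learning
the weights is the additive $T$ in $\ep(\w)$, which is no more than the price of learning
the $T$ task-specific functions.

\section{Discussion}

We have reduced the analysis of \TAWT{} to one deterministic inequality and one moment
bound. Symmetrization and the net of models survive from the original proof. The
bounded-differences calculation, McDiarmid's inequality, and the metric and net on the
weights are gone. Dudley's theorem is replaced by one application of Jensen's inequality
to a telescoping sum, and the target task is the case $T=1$ of the source estimate. The
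proof uses only that $(\hat\phi,\hat\w)$ satisfies \eqref{eq:source} and is independent
of the observations in $B_2$. It therefore covers any other rule for choosing the weights
with these two properties, including fixed weights with $B_1=\emptyset$.

\paragraph{Limitations and Future Work.}
Like the original theorem, ours concerns exact minimizers and a split target sample. It
also leaves open how close the task distance at $\hat\w$ is to the smallest achievable
one. Answering that question requires the objective that \TAWT{} minimizes on $B_1$,
which neither proof uses.

\appendix

\section{Omitted Proofs}\label{sec:proofs}

We first fix some notation. For a model $h=(\phi,f_1,\dots,f_T)$, let
$\ell_t^h(x,y)=\ell(f_t\circ\phi(x),y)$. An \emph{$\ep$-net} of a set is a subset that
comes within distance $\ep$ of each of its points. The symbol $\sigma$ denotes a vector of
independent uniform signs, independent of everything else. The relation $\lesssim$ hides
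factors that depend only on $K$.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

By Proposition~\ref{prop:moment} and Markov's inequality,
$\Gamma\le12\sqrt{\kappa\nu+T+\log(2/\delta)}$ with probability at least $1-\delta/2$. On
this event, \eqref{eq:key} gives
\begin{equation}\label{eq:src}
  \cE_{\hat\w}(\hat\phi)\le\ep(\hat\w).
\end{equation}
Next, condition on all observations outside $B_2$, which fixes $\hat\phi$. Apply the same
reasoning to the single task $\cD_0$, the sample $B_2$, and the representation class
$\{\hat\phi\}$, for which $\nu_\Phi=0$. Here $\hat h=(\hat\phi,\hat f_0)$, so the last two
inequalities in \eqref{eq:key} give, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:tgt}
  \cL_0(\hat\phi,\hat f_0)-\cL_0^\star(\hat\phi)\le\ep_0.
\end{equation}
Suppose both bounds hold and $\hat\w\in\cW$. By \eqref{eq:src}, $\hat\phi$ is transferable
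under $\hat\w$. Let $\bar\phi\in\bar\Phi^{\hat\w}$ be as in
Definition~\ref{def:transfer}. The excess target risk equals
\[
  \big[\cL_0(\hat\phi,\hat f_0)-\cL_0^\star(\hat\phi)\big]
  +\big[\cL_0^\star(\hat\phi)-\cL_0^\star(\bar\phi)\big]
  +\big[\cL_0^\star(\bar\phi)-\cL_0^\star(\phi_0^\star)\big],
\]
and the three brackets are at most the three terms of \eqref{eq:main}. \qed

\subsection{Proof of Corollary \ref{cor:orig}}

For $\w\in\cW_\beta$ we have $\max_t\omega_t\le\beta\min_t\omega_t\le\beta/T$. Hence
$\sum_t\omega_t^2\le\beta/T$ and $1/N_\w\lesssim\beta/(nT)$. Assume $\nu_\cF\ge1$, as the
original proof does; Appx.~\ref{sec:small} adds the degenerate case $\nu_\cF<1$. Then
$T+\log2\le2\nu$ and $1+\log2\le2\nu_\cF$, so
\[
  \ep(\w)\lesssim\sqrt{\frac{\beta(\nu+\log(1/\delta))}{nT}}\le\beta R,\qquad
  \ep_0\lesssim\sqrt{\frac{\nu_\cF+\log(1/\delta)}{n_0}}.
\]
Take $C$ to be the implied constant in the first bound, and apply Theorem~\ref{thm:main}
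with $\cW=\cW_\beta$. \qed

\subsection{Proof of Proposition \ref{prop:moment}}\label{sec:proofmoment}

The proof uses two lemmas, which we establish afterwards.

\begin{lemma}[Nets of models]\label{lem:net}
Let $p\in\Delta^{T-1}$, let $Q_1,\dots,Q_T$ be probability measures on $\cX\times\cY$, and
set $\mathsf d(h,h')^2=\sum_tp_t\|\ell_t^h-\ell_t^{h'}\|_{L^2(Q_t)}^2$. For $0<\ep\le K$,
the space $(\cH,\mathsf d)$ has an $\ep$-net of size at most $(K/\ep)^\nu$.
\end{lemma}

\begin{lemma}[Random signs]\label{lem:signs}
Let $U$ be a nonempty subset of the unit ball of $\R^m$ that has a $2^{-k}$-net of size at
most $e^{kD}$ for every integer $k\ge1$. Then, for all $\lambda\ge0$,
\[
  \E\sup_{u\in U}e^{\lambda\ip{\sigma}{u}}\le\exp(3D+9\lambda^2/2).
\]
\end{lemma}

Fix a nonzero $a\in\R^T$. Let $z'$ be an independent copy of the source data
$z=(z_{ti})$, and let $S_h(z)=\sum_{t,i}\sigma_{ti}a_t\ell_t^h(z_{ti})/\sqrt{n_t}$. We have
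\[
  \ip{a}{G(h)}=\E_{z'}\sum_{t,i}\frac{a_t}{\sqrt{n_t}}
  \big[\ell_t^h(z'_{ti})-\ell_t^h(z_{ti})\big].
\]
Jensen's inequality moves $\E_{z'}$ outside the exponential and the supremum. Exchanging
$z_{ti}$ and $z'_{ti}$ wherever $\sigma_{ti}=-1$ preserves the law of $(z,z')$. Therefore
\begin{equation}\label{eq:sym}
  \E\sup_he^{\ip{a}{G(h)}}\le\E\sup_he^{S_h(z')-S_h(z)}\le\E\sup_he^{2S_h(z)},
\end{equation}
where the last step uses $e^{x-y}\le(e^{2x}+e^{-2y})/2$ and the symmetry of $\sigma$.

Now condition on $z$ and write $S_h(z)=\|a\|\ip{\sigma}{u^h}$, where
$u^h_{ti}=a_t\ell_t^h(z_{ti})/(\|a\|\sqrt{n_t})$. Since $|\ell_t^h|\le1$, we have
$\|u^h\|\le1$. Moreover, $\|u^h-u^{h'}\|=\mathsf d(h,h')$ if we take $p_t=a_t^2/\|a\|^2$
and let $Q_t$ be the empirical measure of task $t$. By Lemma~\ref{lem:net}, the set
$\{u^h:h\in\cH\}$ has a $2^{-k}$-net of size at most $(2^kK)^\nu\le e^{kD}$ for each
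$k\ge1$, where $D=\nu\log(2K)$. Lemma~\ref{lem:signs} with $\lambda=2\|a\|$ turns
\eqref{eq:sym} into
\begin{equation}\label{eq:linear}
  \E\sup_he^{\ip{a}{G(h)}}\le\exp(3D+18\|a\|^2).
\end{equation}

Finally, draw $a\sim N(0,I_T/72)$ independently of the data. Then
$\E_ae^{\ip{a}{g}}=e^{\|g\|^2/144}$ for every $g\in\R^T$, and
$\E_ae^{18\|a\|^2}=2^{T/2}$. By Tonelli's theorem and \eqref{eq:linear},
\[
  \E e^{\Gamma^2/144}=\E\sup_h\E_ae^{\ip{a}{G(h)}}
  \le\E_a\E\sup_he^{\ip{a}{G(h)}}\le2^{T/2}e^{3D}.
\]
Since $3D=\kappa\nu$ and $2^{T/2}\le e^T$, the proposition follows. \qed

\subsubsection{Proof of Lemma \ref{lem:net}}

Let $\eta=\ep/(L_\ell(1+L_\cF))$. Cover $\Phi$ or $\cF$ by balls of radius $\eta/2$, and
pick one member of the class from each ball that meets it. By Assumption~\ref{as:ent},
this gives $\eta$-nets of sizes at most $(K/\ep)^{\nu_\Phi}$ and $(K/\ep)^{\nu_\cF}$,
respectively, in $L^2$ of any probability measure.

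Take such a net of $\Phi$ for the law of $x$ under $\sum_tp_tQ_t$. For each $\phi'$ in it
and each $t$, take such a net of $\cF$ for the law of $\phi'(x)$ under $Q_t$. This
produces at most $(K/\ep)^\nu$ models $h'=(\phi',f_1',\dots,f_T')$. Given $h\in\cH$,
choose $\phi'$ within $\eta$ of $\phi$, and then each $f_t'$ within $\eta$ of $f_t$.
Assumption~\ref{as:lip} gives the pointwise bound
\[
  |\ell_t^h(x,y)-\ell_t^{h'}(x,y)|
  \le L_\ell L_\cF\|\phi(x)-\phi'(x)\|+L_\ell\,|f_t(\phi'(x))-f_t'(\phi'(x))|.
\]
By the triangle inequality in $L^2$,
$\mathsf d(h,h')\le L_\ell L_\cF\eta+L_\ell\eta=\ep$. \qed

\subsubsection{Proof of Lemma \ref{lem:signs}}

Let $\pi_0u=0$, and for $k\ge1$ let $\pi_ku$ be a point of the $k$-th net nearest to $u$.
The set $V_k=\{2^k(\pi_ku-\pi_{k-1}u):u\in U\}$ has at most $e^{(2k-1)D}$ elements, each
of norm at most $3$. Put $M_k=\max_{v\in V_k}\ip{\sigma}{v}$ and
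$b_k=(2k-1)D+9\lambda^2/2$. Since $\cosh x\le e^{x^2/2}$,
\[
  \E e^{\lambda M_k}\le\sum_{v\in V_k}\prod_{j=1}^m\cosh(\lambda v_j)\le e^{b_k}.
\]
Each $u\in U$ equals $\sum_{k\ge1}(\pi_ku-\pi_{k-1}u)$, so
$\ip{\sigma}{u}\le\sum_{k\ge1}2^{-k}M_k$. This series converges because
$|M_k|\le3\sqrt m$. The coefficients $2^{-k}$ sum to one, so Jensen's inequality gives
\[
  \E\exp\Big(\sum_{k\ge1}2^{-k}(\lambda M_k-b_k)\Big)
  \le\sum_{k\ge1}2^{-k}\,\E e^{\lambda M_k-b_k}\le1.
\]
The lemma follows from $\sum_{k\ge1}2^{-k}b_k=3D+9\lambda^2/2$. \qed

\section{On the Original Statement}

This appendix treats two cases that the wording of the original theorem includes but its
proof does not address.

\subsection{Entropy Exponents Below One}\label{sec:small}

We check that Corollary~\ref{cor:orig} also holds when $0<\nu_\cF<1$. The condition
$\nu_\cF\ge1$ served only to absorb the terms $T+\log2$ in \eqref{eq:src} and $1+\log2$ in
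\eqref{eq:tgt}. If $T\ge2$, the former is at most $3T\log T$, which $R$ accommodates. What
is left is \eqref{eq:src} for $T=1$, and \eqref{eq:tgt}. Both are single-task bounds. So
it suffices to show that, for $T=1$ and any $\nu>0$,
\begin{equation}\label{eq:single}
  \cL_1(\hat h)-\cL_1(\bar h)\lesssim\sqrt{\frac{\nu+\log(1/\delta)}{n_1}}
  \qquad\text{with probability at least }1-\delta/2.
\end{equation}

For $\nu\ge1$ this follows as in Appx.~\ref{sec:proofmain}. For $\nu<1$, put
$s=2K\sqrt\nu$. Since $\nu^{-\nu/2}\le e^{1/(2e)}<2$, Lemma~\ref{lem:net} gives an
$(s/2)$-net with a single point. Taking $Q_1$ to be a point mass shows that
$|\ell_1^h-\ell_1^{h'}|\le s$ everywhere, for all $h,h'$. Fix a model $h_0$. The functions
$(\ell_1^h-\ell_1^{h_0})/s$ are bounded by $1$ in absolute value, and by
Lemma~\ref{lem:net} they have $2^{-k}$-nets of size at most
$(2^{k-1}/\sqrt\nu)^\nu\le2^k$. Appx.~\ref{sec:proofmoment} uses only these two
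properties. Applied with $D=\log2$, it shows that $\Gamma'=\sup_h|G_1(h)-G_1(h_0)|/s$
satisfies $\E\exp((\Gamma')^2/144)\le8\sqrt2<12$. The last step of \eqref{eq:key} bounds a
difference of gaps, so it holds with $s\Gamma'$ in place of $\Gamma$. By Markov's
inequality, with probability at least $1-\delta/2$, the left side of \eqref{eq:single} is
at most $48K\sqrt{\nu\log(24/\delta)/n_1}$. As $\nu<1$, this proves \eqref{eq:single}.

\subsection{The Printed Radius}\label{sec:misprint}

The printed hypothesis requires transferability within the radius
\[
  C\beta\sqrt{\frac{\nu_\Phi\log(1/\delta)}{nT}+\frac{\nu_\cF+\log T}{n}},
\]
with a product where the original conclusion and proof have a sum. If $\nu_\Phi\ge1$ and
$\delta\le1/2$, then $\nu_\Phi+\log(1/\delta)\le3\nu_\Phi\log(1/\delta)$. In this range
the printed version follows from Corollary~\ref{cor:orig} upon multiplying $C$ by
$\sqrt3$.

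Over the whole range $\delta\in(0,1)$ the printed version is false, which confirms that
the sum is the intended reading. Given $C$, let $q<1$ be the probability that a standard
Gaussian variable exceeds $-8C$, and choose an integer $M$ with $q^M<1-e^{-1/M}$. Take
$T=\beta=1$, $\delta=e^{-1/M}$, $n_0=n_1=n\ge64C^2$, $\cZ=\cY=[0,1]$,
$\cF=\{\mathrm{id}\}$, and $\ell(y,y')=|y-y'|$. All labels are $0$. Source features are
uniform on $\{\pm1\}^M$, and the target feature is always the origin. Let
$\Phi=\{\phi_0,\dots,\phi_M\}$, where for $x\in\{\pm1\}^M$ and $j\ge1$,
\[
  \phi_0(x)=\frac12,\qquad\phi_j(x)=\frac12+\frac{2C}{\sqrt n}+\frac{x_j}4,\qquad
  \phi_0(0)=0,\qquad\phi_j(0)=1.
\]
The assumptions hold with $L_\ell=L_\cF=C_\cF=\nu_\cF=1$, $C_\Phi=2$, and $\nu_\Phi=M$.
The printed radius is $C\sqrt{2/n}$, so the neighborhood contains only $\phi_0$, which is
$(1,1)$-transferable. The task distance is zero, and the claimed bound tends to zero as
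$n\to\infty$. However, the excess target risk is $1$ unless $\hat\phi=\phi_0$. That event
requires all $M$ coordinate means of the source sample to be at least $-8C/\sqrt n$. By
the central limit theorem, the probability of this tends to $q^M<1-\delta$.

\end{document}
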